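# When Must the More Central Platform Win? Rationally Inattentive Voters with Power Loss on Several Issues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu and Li show that in a symmetric one-issue election with concave utilities, rationally inattentive voters elect the more central platform at every attention cost. We determine how far this extends to two or more issues when symmetry is kept and voters lose the $q$-th power of Euclidean distance, $q\ge1$. A platform $y$ is guaranteed to beat a less central platform $x$ if and only if
$$q\,(|x|^2-|y|^2)\ \ge\ |q-2|\,|x-y|\,|x+y|.$$
Thus the guarantee survives in full for quadratic loss, only along lines through the center for linear loss, and up to the sharp distance ratio $\sqrt{\max\{q-1,1/(q-1)\}}$ for $q>1$. Sufficiency rests on a hypercontractive inequality of Weissler, Ivanisvili and Nazarov.

Two constructions show how robust the failure is. On two issues, any pair violating the inequality is reversed in the unique symmetric equilibrium, once the pair is scaled down and a third platform is added. This holds at every attention cost and for every regular electorate, including the standard normal. On three or more issues, for generic menus lying in a hyperplane through the center, every tournament consistent with the inequality arises for some electorate once one platform is added.

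## 1 Introduction

For a generation before the Civil War, American parties fought over banks, tariffs and internal improvements. Slavery cut across that divide, and Riker (1982) reads the election of 1860 as a lesson in what a second issue can do to majority rule. Theory offers one clean case in which the second issue is harmless. If voters are well informed and symmetrically placed around a center, the platform nearer that center wins, however many issues there are.

This paper asks whether the same holds when voters must pay to be informed. Hu and Li (2018, Theorem 1(i)) prove that it does on one issue. Their voters make mistakes, but under symmetry and concavity the mistakes never change the winner. Equilibrium policies are therefore independent of the attention cost, and their theory of attention-driven extremism is built on this fact. Their extension to two issues confines platforms to a Pareto frontier, which returns the problem to one dimension.

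We keep their attention cost, their symmetry and their concavity, and let platforms range over $\mathbb R^d$. A voter loses the $q$-th power of the distance between the policy and her ideal point.

Our first result identifies exactly which contests are decided as under full information in every symmetric environment (Theorem 1). For the linear loss of Hu and Li's leading example, their guarantee cannot be extended at all. Once two platforms are not collinear with the center, the more extreme one can win, however much more extreme it is.

One might suspect that such reversals need a lopsided electorate, or that any random voting would produce them. Neither is true. In a standard normal electorate, ordinary logit voters always elect the more central platform. Rationally inattentive voters differ because only some of them pay attention, and the candidates' strategies determine which ones.

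On two issues, a third platform can concentrate the attentive voters along almost any line we choose. Theorem 2 uses this to reverse a scaled-down copy of any unguaranteed contest, for any regular electorate and any cost. Purely office-motivated candidates then choose the more extreme platform. For suitable electorates they switch back and forth arbitrarily many times as the cost rises.

Theorem 3 shows that there are no further restrictions linking different contests, for generic menus in three or more dimensions that leave one direction unused. Finally, among smooth increasing functions of distance, only quadratic loss preserves the one-issue result in full (Proposition 1).

### 1.1 Related Literature

**Elections with costly attention.** The closest work is Hu and Li (2018). The pairing of opposite voters used below is theirs, and they note that the result can fail on one issue without concavity. Hu, Li and Segal (2023) and Li and Hu (2023) study personalized information. Matějka and Tabellini (2021) and Yuksel (2022) allow several issues under other learning technologies. We know of no earlier characterization of the multi-issue contests that are immune to rational inattention.

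**Majority rule on several issues.** The full-information benchmark goes back to Plott (1967) and Davis, DeGroot and Hinich (1972). Theorem 3 borrows from McGarvey (1953) the device of assigning two voter blocs to each pair of alternatives.

**Probabilistic voting.** Hinich (1977) shows that random voting can displace the median. Kamada and Kojima (2014) relate platform divergence to the curvature of voters' utilities, and Goyal and Sarmasarkar (2024) bound the social cost of random voting. In these papers the noise is exogenous.

**Hypercontractivity.** The inequality behind the sufficiency half of Theorem 1 was proved by Weissler (1979) for most exponents and by Ivanisvili and Nazarov (2022) for the rest. We use it as a black box.

Section 2 gives the model and Section 3 the main results. Section 4 treats general losses and Section 5 concludes. Longer proofs are in Appendix A.

## 2 Baseline Model

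### 2.1 Setup

**Primitives.** Policies and ideal points lie in $\mathbb R^d$, $d\ge2$. Voter $t$ gets utility $-\ell(|a-t|)$ from policy $a$, where $\ell$ is continuous and strictly increasing.

An *electorate* is a distribution $F$ of ideal points that is invariant under $t\mapsto-t$ and has the origin in its support. It is *regular* if it has finite moments of all orders and a bounded density that is bounded away from zero near the origin. The standard normal and the uniform distribution on a ball are regular.

Let $H=\{a:a_1>0\}$. A *menu* is a finite set $A\subset H$ of at least two policies with distinct norms. Candidate $\beta$ proposes a policy in $A$, and candidate $\alpha$ proposes one in $-A$. We say that $\beta$ *plays* $a$ when he proposes $a$, and that $\alpha$ plays $a$ when he proposes $-a$.

**Election game.** The candidates privately draw independent types and choose policies simultaneously. Voters then allocate attention and vote. The majority decides, and ties are broken evenly. Under symmetric strategies the two plays are independent draws from a common distribution $p$, the *prior*. A prior on a menu has full support unless we say otherwise.

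**Voter's problem.** When $\alpha$ plays $a$ and $\beta$ plays $b$, voter $t$'s gain from choosing $\beta$ is
$$v_t(a,b)=\ell(|t+a|)-\ell(|t-b|).$$
She picks probabilities $m_t(a,b)$ of voting for $\beta$ to maximize $\mathbb E[m_tv_t]-\mu I$. Here $I$ is the mutual information between $(a,b)$ and her vote, and $\mu>0$ is the attention cost. Note that
$$\operatorname{sgn}v_t(a,b)=\operatorname{sgn}\big(2t\cdot(a+b)+|a|^2-|b|^2\big).\tag{2.1}$$
If $|b|<|a|$, at least one of the voters $\pm t$ strictly prefers $\beta$, and both do when $t$ is near the origin. So under full information the more central policy wins.

**Candidate's payoff.** We use two kinds of type, both allowed by Hu and Li. Each gets $0$ from losing. An *office seeker* gets $1$ from winning. A *partisan of $a$* gets $1$ from winning with $a$ and $-1$ from winning with anything else. In the game $\Gamma(A,\delta)$, a candidate is a partisan of each $a\in A$ with probability $\delta<1/|A|$, and is an office seeker otherwise.

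**Equilibrium.** In a *symmetric equilibrium*, the candidates use the same strategy, $m_{-t}(b,a)=1-m_t(a,b)$, and all voters and candidate types best respond.

**Remark 1.** In a symmetric equilibrium every partisan plays his own policy. Any other policy he used would tie against itself with positive probability and give him a negative payoff, whereas his own gives at least zero. Hence every prior is the equilibrium prior of a game with only partisans. In $\Gamma(A,\delta)$ every policy has probability at least $\delta$, so no off-path refinement is needed.

### 2.2 Rationally Inattentive Voters

Write
$$\psi(m,s)=\frac{me^s}{1-m+me^s},\qquad L(s)=\frac{e^s}{1+e^s},$$
so that $\psi(L(\lambda),s)=L(\lambda+s)$.

**Lemma 1.** *Let $p$ be any finitely supported distribution on $\mathbb R^d$, and suppose that $v_t\neq0$ with positive probability.*

*(i) On the support, voter $t$'s unique optimal strategy is $m_t(a,b)=\psi(\bar m_t,v_t(a,b)/\mu)$, where $\bar m_t$ maximizes the strictly concave function*
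$$\Phi_t(m)=\mathbb E\log\big(1-m+me^{v_t/\mu}\big),\qquad m\in[0,1].$$

*(ii) At every such point, $\bar m_t$ is jointly continuous in $t$, $\mu$, the policies and their probabilities (which may be zero).*

*(iii) $\bar m_{-t}=1-\bar m_t$ and $m_{-t}(b,a)=1-m_t(a,b)$.*

*(iv) If the support of $p$ contains two points of different norms, the hypothesis holds for every $t$, and $0<\bar m_t<1$ for all $t$ near the origin.*

*Proof.* Part (i) is the binary case of Matějka and McKay (2015, Theorem 1 and Lemma 2). Part (ii) follows from the maximum theorem. Since $v_{-t}(b,a)=-v_t(a,b)$, we have $\Phi_{-t}(1-m)=\Phi_t(m)-\mathbb Ev_t/\mu$, which gives (iii). By (2.1), $v_t(a,b)$ and $v_t(b,a)$ cannot both vanish when $|a|\ne|b|$. Finally $\bar m_0=1/2$ by (iii), and (ii) completes (iv). ∎

Voter $t$ *pays attention* if $0<\bar m_t<1$. We will use four consequences of
$$\Phi_t'(m)=\mathbb E\,\frac{e^{v_t/\mu}-1}{1+m(e^{v_t/\mu}-1)}.$$

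- An interior $m$ is optimal if and only if $\mathbb E\,\psi(m,v_t/\mu)=m$.
- If $v_t\ge0$ always then $\bar m_t=1$, and if $v_t\le0$ always then $\bar m_t=0$.
- If $v_t$ takes both signs, the voter pays attention for all small $\mu$.
- If $v_t/\mu=O(h)$ as $h\to0$, then uniformly in $m$,
$$\Phi_t'(m)=\frac{\mathbb Ev_t}{\mu}+\Big(\frac12-m\Big)\frac{\mathbb Ev_t^2}{\mu^2}+O(h^3).\tag{2.2}$$

## 3 Equilibrium Analysis

**Assumption 1.** $\ell(r)=r^q$ for some $q\ge1$.

Under this assumption every voter's utility is concave.

### 3.1 An Illustrative Example

Let $q=1$ and $A=\{x,y\}$, with $|x|=7$, $|y|=4$ and $x\cdot y=-8$. A share $\gamma$ of the voters sits at the origin, and the rest are split evenly between $x$ and $-x$. Under full information $y$ beats $x$ with vote share $(1+\gamma)/2$.

Consider the voter $t=x$ and try $\bar m_t=L(-6/\mu)$:

| $(a,b)$ | $(x,x)$ | $(y,x)$ | $(x,y)$ | $(y,y)$ |
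|---|---|---|---|---|
| $v_t(a,b)$ | $14$ | $7$ | $5$ | $-2$ |
| $m_t(a,b)$ | $L(8/\mu)$ | $L(1/\mu)$ | $L(-1/\mu)$ | $L(-8/\mu)$ |

The last row has mean $L(-8/\mu)+p(x)\,(1-2L(-8/\mu))$. This equals $L(-6/\mu)$ for exactly one $p(x)\in(0,1)$, and under that prior the strategy is optimal.

When $\alpha$ plays $x$ and $\beta$ plays $y$, both outer blocs vote for $\beta$ with probability $L(-1/\mu)$. The more central policy $y$ therefore receives the share
$$\gamma L(3/\mu)+(1-\gamma)L(-1/\mu).$$
For $\gamma=1/10$ and $\mu=1/\log2$, the prior is $p(x)=64/5525$ and the share is $7/18$. As $\mu$ and $\gamma$ tend to zero, with $x$ becoming ever rarer, the share tends to zero.

### 3.2 Matrix Representation

Let $G(a,b)=2\int m_t(a,b)\,dF-1$ be $\beta$'s margin. By Lemma 1(iii),
$$G(a,b)=\int M_t(a,b)\,dF,\qquad M_t(a,b)=m_t(a,b)-m_t(b,a),\tag{3.1}$$
and $M_{-t}=M_t$. The matrix $G$ is antisymmetric. We say that $b$ *beats* $a$ if $G(a,b)>0$.

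Define
$$e_t(a)=\tfrac12\big(\ell(|t+a|)+\ell(|t-a|)\big).$$
Then
$$v_t(a,b)-v_t(b,a)=2\big(e_t(a)-e_t(b)\big).\tag{3.2}$$
So $M_t(a,b)$ has the sign of $e_t(a)-e_t(b)$ if voter $t$ pays attention, and is zero otherwise.

The function $t\mapsto M_t(a,b)$ is bounded and continuous. Strict signs in (3.1) obtained from a finitely supported symmetric distribution therefore survive convolution with a narrow normal, which yields a regular electorate. We call this step *smoothing*.

The next lemma does not need Assumption 1.

**Lemma 2.** *Let $x,y\in H$ and $|y|<|x|$. If $e_t(y)\le e_t(x)$ for all $t$, then $y$ beats $x$ for every electorate, menu containing both, prior and cost. Otherwise $x$ beats $y$ for some regular electorate, three-policy menu, prior and cost.*

*Proof.* In the first case $M_t(x,y)\ge0$ everywhere. Near the origin, voters pay attention and $e_t(y)<e_t(x)$, so $M_t(x,y)>0$ there.

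Suppose instead that $e_t(x)<e_t(y)$ for some $t$. Take $z\in H$ with $|z|>2|t|+|x|$, and the uniform prior on $\{x,y,z\}$. Then $v_t(z,y)>0>v_t(y,z)$, so for small $\mu$ voter $t$ pays attention and $M_t(x,y)<0$. Put all voters at $\pm t$ and smooth. ∎

### 3.3 Analysis

**Definition 1.** For $x,y\in H$ with distinct norms, $y$ *dominates* $x$ if
$$q\,(|x|^2-|y|^2)\ \ge\ |q-2|\,|x-y|\,|x+y|.\tag{3.3}$$

Dominance implies $|y|<|x|$, and it is unchanged when both policies are scaled by the same factor.

**Theorem 1.** *Under Assumption 1, let $x,y\in H$ and $|y|<|x|$.*

*(i) If $y$ dominates $x$, then $y$ beats $x$ for every electorate, menu containing both, prior and attention cost.*

*(ii) Otherwise $x$ beats $y$ for some regular electorate, three-policy menu, prior and attention cost.*

*Proof.* See Appendix A.1. ∎

**Corollary 1.** *Under Assumption 1, let $x,y\in H$ and $|y|<|x|$.*

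*(i) If $q=2$, or if $x$ and $y$ are parallel, then $y$ dominates $x$.*

*(ii) If $q=1$, then $y$ dominates $x$ only if they are parallel.*

*(iii) If $q>1$, then $y$ dominates $x$ whenever*
$$\frac{|x|}{|y|}\ \ge\ D_q:=\sqrt{\max\Big\{q-1,\frac1{q-1}\Big\}}.$$
*For orthogonal $x$ and $y$ this condition is also necessary.*

*Proof.* We have $|x|^2-|y|^2\le|x-y||x+y|\le|x|^2+|y|^2$. The left inequality is an equality exactly for parallel vectors, and the right one exactly for orthogonal vectors. Now use $q\ge|q-2|$ and, for $q>1$, the identity $D_q^2=(q+|q-2|)/(q-|q-2|)$. ∎

Theorem 1(ii) tailors both the electorate and the cost to the pair. The first part of the next theorem shows that on two issues neither needs tailoring.

**Theorem 2.** *Under Assumption 1, let $d=2$ and $0<\delta<1/3$. Let $x,y\in H$, where $|y|<|x|$ but $y$ does not dominate $x$.*

*(i) For every regular electorate and every $\mu>0$, there is $z\in H$ such that for all small $\varepsilon>0$ the game $\Gamma(\{\varepsilon x,\varepsilon y,z\},\delta)$ has a unique symmetric equilibrium. In it, $\varepsilon x$ beats $\varepsilon y$ and office seekers play $\varepsilon x$.*

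*(ii) For every finite sequence $c_1,\dots,c_K\in\{x,y\}$, there are a regular electorate, $z\in H$, $\varepsilon>0$ and costs $\mu_1<\dots<\mu_K$ with the following property. At cost $\mu_k$ the game $\Gamma(\{\varepsilon x,\varepsilon y,z\},\delta)$ has a unique symmetric equilibrium, and in it office seekers play $\varepsilon c_k$.*

*Proof.* See Appendix A.2. ∎

Under full information, office seekers would play $\varepsilon y$. Take $q\ne2$ and $x\perp y$. Then inattention can multiply their distance from the center by any factor between $1$ and $D_q$, and by any factor above $1$ when $q=1$. This happens even in the standard normal electorate, and even when nearly all candidates are office seekers.

We turn to the whole matrix of winners. A *tournament* on $A$ names a winner for each pair of distinct policies. Call it *attainable* if it is the restriction to $A$ of the relation "beats" for some electorate, menu containing $A$, prior and cost.

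**Theorem 3.** *Under Assumption 1, let $d\ge3$. Let the menu $A$ lie in a hyperplane through the origin, and suppose that distinct two-element subsets of $A$ have distinct sums. Then a tournament on $A$ is attainable if and only if $y$ wins against $x$ whenever $y$ dominates $x$. Each such tournament is attained at every sufficiently small cost, using one added policy and a suitable prior and regular electorate.*

*Proof.* See Appendix A.3. ∎

Suppose the loss is linear and no two policies in such a menu are parallel. Then every tournament is attainable, including cyclic ones and the one in which the more extreme policy always wins.

### 3.4 Discussions

**Exogenous noise.** Suppose each voter instead chose $\beta$ with probability $L(v_t/\mu)$, and let $F$ be standard normal. Let $|y|<|x|$, and reflect ideal points across the bisector of $-x$ and $y$. This changes $v_t(x,y)$ to its negative. It also moves every voter with $v_t(x,y)>0$ farther from the origin, where the density is lower. Hence $y$ beats $x$. The reversal in Theorem 2(i) therefore comes from the endogenous allocation of attention.

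**Attention-driven extremism.** On one issue, raising $\mu$ can only shrink the set of equilibria that capture a voter's attention (Hu and Li 2018, Theorem 1(ii)). Apply Theorem 2(ii) to the sequence $(x,y)$. Raising the cost from $\mu_1$ to $\mu_2$ creates a new equilibrium, voters near the origin attend to it, and office seekers move *toward* the center.

**What the constructions use.** In Theorem 2 the two contested platforms are small relative to the electorate, and the winning margin is small. In Theorem 3 the added policy carries most of the prior. The example in Section 3.1 needs neither small platforms nor an added policy, but its extreme platform is rare.

## 4 General Losses

**Proposition 1.** *Let $d\ge2$, and let $\ell$ be twice continuously differentiable on $(0,\infty)$. The more central policy wins every contest, for every electorate, menu, prior and cost, if and only if $\ell(r)=cr^2+c'$ with $c>0$.*

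*Proof.* For quadratic loss $e_t(a)=c(|t|^2+|a|^2)+c'$, so Lemma 2 applies.

Otherwise $\ell''(r)\ne\ell'(r)/r$ for some $r>0$. These are the radial and tangential eigenvalues of the Hessian of $\ell(|\cdot|)$ at radius $r$. Take two orthonormal vectors in $H$, and let $t$ be $r$ times one of them. Both are eigenvectors at $t$. Name them $n,n'$ so that their eigenvalues satisfy $\lambda<\lambda'$, and choose $D>1$ with $D^2\lambda<\lambda'$. For small $\varepsilon$,
$$e_t(\varepsilon Dn)-e_t(\varepsilon n')=\tfrac12\varepsilon^2(D^2\lambda-\lambda')+o(\varepsilon^2)<0.$$
By Lemma 2, $\varepsilon Dn$ can beat the more central policy $\varepsilon n'$. ∎

## 5 Concluding Remarks

With power loss on several issues, symmetry and concavity protect exactly the contests described by (3.3). In the others, the winner can depend on who pays attention.

Two questions remain open. We do not know whether Theorem 3 holds for menus that span the whole policy space. Nor do we know the largest reversible distance ratio for a fixed electorate on three or more issues.

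## Appendix A: Omitted Proofs

Assumption 1 holds throughout. For a unit vector $\omega$, define
$$Q_\omega(a)=|a|^2+(q-2)(\omega\cdot a)^2.$$
Write $\hat t=t/|t|$. For $t\ne0$ and $|a|\le|t|/2$, Taylor's theorem and homogeneity give
$$e_t(a)=|t|^q+\tfrac q2|t|^{q-2}Q_{\hat t}(a)+O\big(|t|^{q-3}|a|^3\big),\tag{A.1}$$
with a constant independent of $t$ and $a$.

### A.1 Proof of Theorem 1

We use the following published result.

**Two-point inequality** (Weissler 1979; Ivanisvili and Nazarov 2022). *Let $q\ge1$, and let $\zeta\in\mathbb C$ satisfy $|q-2|\,|1-\zeta^2|\le q(1-|\zeta|^2)$. Then for all $w_1,w_2\in\mathbb C$,*
$$|w_1+\zeta w_2|^q+|w_1-\zeta w_2|^q\le|w_1+w_2|^q+|w_1-w_2|^q.$$

Theorem 1 follows from Lemma 2 and the next lemma. Its first two steps are the standard necessity computation for the two-point inequality (Ivanisvili and Nazarov 2022, Section 2.2), written for vectors.

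**Lemma 3.** *For nonzero $x,y$ in a Euclidean space of dimension at least two, the following are equivalent:*

*(a) inequality (3.3);*

*(b) $Q_\omega(y)\le Q_\omega(x)$ for every unit vector $\omega$;*

*(c) $e_t(y)\le e_t(x)$ for every $t$.*

*Proof.* **(a)⇔(b).** Put $\Delta=|x|^2-|y|^2$. The matrix $xx^\top-yy^\top$ is the symmetric part of $(x+y)(x-y)^\top$. Its extreme eigenvalues are therefore $\frac12(\Delta\pm|x+y||x-y|)$, and
$$\min_\omega\big(Q_\omega(x)-Q_\omega(y)\big)=\tfrac12\big(q\Delta-|q-2||x+y||x-y|\big).$$

**(c)⇒(b).** Put $t=R\omega$ in (A.1) and let $R\to\infty$.

**(a)⇒(c).** Identify a plane through the origin containing $x$ and $y$ with $\mathbb C$, and put $\zeta=y/x$. Dividing (3.3) by $|x|^2$ gives the hypothesis of the two-point inequality.

Let $t'$ be the projection of $t$ on the plane and let $r=|t-t'|$. Let $Z_1,Z_2$ be independent standard complex normals. For $a$ in the plane, $Z_1(t'+a)+Z_2r$ has the law of $|t+a|Z_1$. Apply the two-point inequality with $w_1=Z_1t'+Z_2r$ and $w_2=Z_1x$. Taking expectations and dividing by $2\,\mathbb E|Z_1|^q$ gives (c). ∎

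### A.2 Proof of Theorem 2

Given $z\in H$, the *reference prior* puts mass $\delta$ on $z$ and $1-\delta$ on the origin. Let $w(t)=\bar m_t(1-\bar m_t)$ under this prior. The function $w$ is even and continuous, and it is positive exactly for the voters who pay attention. For a regular electorate define
$$J(a)=\int w(t)\,|t|^{q-2}\,Q_{\hat t}(a)\,dF(t).$$
The integral is finite because $q\ge1$ and $d=2$.

**Lemma 4.** *Let $F$ be regular, and let $x,y\in H$ have distinct norms and satisfy $J(x)<J(y)$. For all small $\varepsilon$, the game $\Gamma(\{\varepsilon x,\varepsilon y,z\},\delta)$ has a unique symmetric equilibrium. In it, $\varepsilon x$ beats $\varepsilon y$ and office seekers play $\varepsilon x$.*

*Proof.* By Remark 1 we need only consider priors giving each policy probability at least $\delta$.

**Step 1.** *For small $\varepsilon$, both $\varepsilon x$ and $\varepsilon y$ beat $z$ under every such prior.*

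Take any sequence $\varepsilon_j\to0$ and any such priors $p_j$. Pass to a subsequence along which $p_j(z)\to\pi\in(0,1)$. By Lemma 1(ii) and bounded convergence, $G(z,\varepsilon_jx)$ and $G(z,\varepsilon_jy)$ converge to $\int M_t(z,0)\,dF$, computed under the prior with mass $\pi$ on $z$ and $1-\pi$ on the origin.

By convexity $e_t(z)\ge e_t(0)$. The inequality is strict near the origin, where voters pay attention. So the limit is positive, which proves the claim.

**Step 2.** *For small $\varepsilon$, $\varepsilon x$ beats $\varepsilon y$ under every such prior with $p(z)=\delta$.*

Take any $\varepsilon_j\to0$ and any such priors $p_j$. By (3.2) and the mean value theorem,
$$M_t(\varepsilon_jx,\varepsilon_jy)=\frac2\mu\,w_j(t)\big(e_t(\varepsilon_jx)-e_t(\varepsilon_jy)\big).$$
Here $w_j(t)$ is the value of $\partial_s\psi=\psi(1-\psi)$ at the voter's $\bar m_t$ under $p_j$ and at a point $s$ tending to zero. Thus $0\le w_j\le1/4$, and $w_j(t)\to w(t)$ by Lemma 1(ii).

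For fixed $a$, all $t\neq0$ and $\varepsilon\le1$,
$$\big|e_t(\varepsilon a)-|t|^q\big|\le C\varepsilon^2\big(1+|t|^{q-2}\big).$$
For $|t|\ge2\varepsilon|a|$ this follows from (A.1). For $|t|<2\varepsilon|a|$ the left side is $O(\varepsilon^q)$, which is $O(\varepsilon^2)$ if $q\ge2$ and $O(\varepsilon^2|t|^{q-2})$ if $q<2$. Dominated convergence and (A.1) now give
$$\varepsilon_j^{-2}G(\varepsilon_jx,\varepsilon_jy)\longrightarrow\frac q\mu\big(J(x)-J(y)\big)<0.$$

**Step 3.** By Step 1, playing $z$ wins with probability $p(z)/2$, while playing $\varepsilon x$ wins with probability at least $p(z)$. So office seekers avoid $z$, and $p(z)=\delta$.

By Step 2, $\varepsilon x$ then wins with probability $1-p(\varepsilon x)/2$, while each other policy wins with probability at most $1-p(\varepsilon x)$. Hence office seekers must play $\varepsilon x$. The same comparison shows that this profile is an equilibrium. Voters' strategies are unique by Lemma 1. ∎

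The next lemma shows how the third platform selects the voters who matter.

**Lemma 5.** *Fix a regular electorate in the plane, $\mu>0$, and orthonormal vectors $n\in H$ and $\omega$. Let $z=\eta n$. For every $a$,*
$$\frac{J(a)}{\int w(t)|t|^{q-2}\,dF}\longrightarrow Q_\omega(a)\qquad\text{as }\eta\to0.$$

*Proof.* Let $d\nu=w(t)|t|^{q-2}dF$. Since $Q_{\hat t}(a)$ is continuous and even in $\hat t$, it suffices to show that for each fixed $\theta>0$,
$$\frac{\nu\{t:|n\cdot t|\ge\theta|t|\}}{\nu(\mathbb R^2)}\longrightarrow0.\tag{A.2}$$
All constants below are positive and independent of $\eta$.

**Step 1: rescaling.** Put $t=\eta\tau$ and $h=\eta^q/\mu$, so that $h\to0$. Under the reference prior $v_t/\mu=hV$, where
$$V=\xi B_++\xi'B_-,\qquad B_+=|\tau+n|^q-|\tau|^q,\qquad B_-=|\tau|^q-|\tau-n|^q,$$
and $\xi,\xi'$ are independent Bernoulli variables with mean $\delta$. The sign of $B_\pm$ is that of $2n\cdot\tau\pm1$. If $|n\cdot\tau|\ge1/2$, then $V$ does not take both signs, so $w=0$.

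Consider the compact set
$$S=\big\{\tau:\ |n\cdot\tau|\le\tfrac12,\ |\tau|\le\max(2,\tfrac1{2\theta})\big\}.$$
On $S$ the variable $V$ is bounded. Also $\mathbb EV^2\ge c_0$ there, because $B_+$ and $B_-$ never vanish together.

Next, $\mathbb EV=\delta(|\tau+n|^q-|\tau-n|^q)$. On $S$ the numbers $|\tau\pm n|^2$ are bounded, are at least $1/4$, and differ by $4n\cdot\tau$. The mean value theorem gives
$$c_1|n\cdot\tau|\le|\mathbb EV|\le C_1|n\cdot\tau|\qquad\text{on }S.$$
By (2.2), uniformly over $\tau\in S$ and $m\in[0,1]$,
$$\Phi_t'(m)/h=\mathbb EV+h\big(\tfrac12-m\big)\mathbb EV^2+O(h^2).\tag{A.3}$$

**Step 2: the numerator.** Suppose $w>0$ and $|n\cdot\tau|\ge\theta|\tau|$. Then $|n\cdot\tau|<1/2$, so $\tau\in S$. Since $\Phi_t'(\bar m_t)=0$, (A.3) gives $|n\cdot\tau|=O(h)$, and hence $|\tau|\le C_2h$. The density is bounded, so the numerator of (A.2) is at most
$$C\eta^q\int_{|\tau|\le C_2h}|\tau|^{q-2}\,d\tau=C'\eta^qh^q.$$

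**Step 3: the denominator.** Let $c_2=\min\{1,c_0/(8C_1)\}$, and consider the region
$$|n\cdot\tau|\le c_2h,\qquad h\le|\omega\cdot\tau|\le1.$$
For small $h$ it lies in $S$, and (A.3) gives $\Phi_t'(1/4)>0>\Phi_t'(3/4)$ on it. So $w\ge3/16$ there.

On this region $|\tau|$ is within a factor $\sqrt2$ of $|\omega\cdot\tau|$. For small $\eta$ the density at $\eta\tau$ is bounded below. The denominator is therefore at least
$$c\,\eta^q\,h\int_h^1r^{q-2}\,dr=c\,\eta^qh^q\int_1^{1/h}r^{q-2}\,dr.$$
The last integral tends to infinity because $q\ge1$. This proves (A.2). ∎

*Proof of Theorem 2.* **Part (i).** By Lemma 3 there is a unit vector $\omega$ with $Q_\omega(x)<Q_\omega(y)$. This is an open condition, so we may assume that $\omega$ has a unit normal $n\in H$. By Lemma 5, $J(x)<J(y)$ when $z=\eta n$ and $\eta$ is small. Apply Lemma 4.

**Part (ii).** Neither policy dominates the other. Lemma 3 gives unit vectors $\omega_x,\omega_y$ with $Q_{\omega_x}(x)<Q_{\omega_x}(y)$ and $Q_{\omega_y}(y)<Q_{\omega_y}(x)$. Fix $z\in H$ orthogonal to neither, and write $w_\mu$ for $w$ at cost $\mu$.

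At each cost, $w_\mu>0$ near the origin. On the other hand, if $t\cdot z\ne0$ then $\mathbb Ev_t\ne0$, and (2.2) shows that $w_\mu(t)=0$ for all large $\mu$.

Set $\mu_1=1$. Given $\mu_k$, choose a nonzero multiple $t_k$ of $\omega_{c_k}$ with $w_{\mu_k}(t_k)>0$. Then choose $\mu_{k+1}>\mu_k$ so that $w_\mu(t_k)=0$ for all $\mu\ge\mu_{k+1}$.

Let $F_0$ put mass proportional to $\rho^k$ on each of $\pm t_k$, $k=1,\dots,K$. Consider $J(x)-J(y)$ under $F_0$ at cost $\mu_k$. Up to a common normalization:

- the blocs before $k$ contribute zero;
- bloc $k$ contributes a nonzero multiple of $\rho^k$, negative if $c_k=x$ and positive if $c_k=y$;
- the later blocs contribute $O(\rho^{k+1})$.

For small $\rho$, bloc $k$ determines the sign for every $k$.

Finally, spread each atom uniformly over a disc of radius $s$, and mix in a standard normal with weight $s$. The resulting electorate is regular. The integrand is continuous away from the origin and integrable under the normal, so all $K$ signs persist for small $s$. Apply Lemma 4 at each cost, exchanging $x$ and $y$ when $c_k=y$, and take $\varepsilon$ small enough for all $K$ costs. ∎

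### A.3 Proof of Theorem 3

Necessity is Theorem 1(i). For sufficiency, let $T$ be a tournament that respects dominance, and let $P=\binom{|A|}2$. Let $\Pi$ be the hyperplane containing $A$, with unit normal $n$ chosen so that $n_1\ge0$. For each pair we build two opposite blocs that decide it and have almost no effect on the other pairs.

**Step 1: separating one pair.** Label a pair $\{x,y\}$ so that $y$ wins in $T$. Then $x$ does not dominate $y$. Since $\dim\Pi\ge2$, Lemma 3 gives a unit vector $\omega\in\Pi$ with $Q_\omega(y)<Q_\omega(x)$. The pair sums are distinct, so we can perturb $\omega$ to ensure also that
$$\omega\cdot(a+b)\ne\omega\cdot(x+y)$$
for every other two-element subset $\{a,b\}$ of $A$.

Put $t(s)=R\omega+sn$ for $s\in[-1,1]$. As $R\to\infty$, uniformly in $s$ and in $a,b\in A$,
$$v_{t(s)}(a,b)=qR^{q-1}\,\omega\cdot(a+b)+O(R^{q-2}),$$
and by (A.1),
$$e_{t(s)}(x)-e_{t(s)}(y)=\tfrac q2R^{q-2}\big(Q_\omega(x)-Q_\omega(y)+o(1)\big).$$
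Let $c(s)$ be the midpoint of $v_{t(s)}(x,y)$ and $v_{t(s)}(y,x)$. Fix $R$ large. Using (3.2), we obtain $g>0$ such that for every $s$:

(A) $v_{t(s)}(x,y)-c(s)=c(s)-v_{t(s)}(y,x)\ge g$.

(B) For every other pair $\{a,b\}$, the numbers $v_{t(s)}(a,b)-c(s)$ and $v_{t(s)}(b,a)-c(s)$ have the same sign and absolute value at least $g$.

Do this for all $P$ pairs, with a common $g$. Fix any $\mu$ small enough that $\tanh(g/(2\mu))>Pe^{-g/\mu}$.

**Step 2: placing the voter's threshold at $c(s)$.** Fix $a_0\in A$ and add the policy $z=n+\kappa a_0\in H$. Choose $\kappa>0$ so that $|z|$ differs from the norms in $A$ and $|\kappa R\,\omega\cdot a_0|<1$ for every pair. Then $t(1)\cdot z>0>t(-1)\cdot z$.

Give each policy in $A$ probability $\sigma$, and give $z$ the rest. At $\sigma=0$ the only state is $(z,z)$, so (2.1) gives $\bar m_{t(1)}=1$ and $\bar m_{t(-1)}=0$. By Lemma 1(ii), for one small $\sigma>0$ and all pairs, the function
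$$s\longmapsto\bar m_{t(s)}-L(-c(s)/\mu)$$
is positive at $s=1$ and negative at $s=-1$. It is continuous, so it vanishes at some $s^*$. The voter $t^*=t(s^*)$ then uses the strategy
$$m_{t^*}(a,b)=L\big((v_{t^*}(a,b)-c(s^*))/\mu\big).$$

**Step 3: counting votes.** By (A), $M_{t^*}(x,y)\ge\tanh(g/(2\mu))$. By (B), $|M_{t^*}(a,b)|\le e^{-g/\mu}$ for every other pair in $A$.

For each pair, put mass $1/(2P)$ on each of $\pm t^*$. Whenever $y$ wins against $x$ in $T$, (3.1) gives
$$G(x,y)\ \ge\ \frac1P\Big(\tanh\frac g{2\mu}-(P-1)e^{-g/\mu}\Big)\ >\ 0.$$
Smoothing yields a regular electorate with the same winners. ∎
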